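# How Often Inverse Pre-Filtering Fails in Hammerstein System with High-Order AR Dynamics

Claude

*Autonomous unpublished manuscript*

***Abstract*—Passing the output of a Hammerstein system through the exact inverse of its AR(p) block removes the disturbance produced by the dynamics, but amplifies the white measurement noise. The fraction of stable blocks for which the total disturbance variance increases is determined asymptotically, with blocks counted by volume in the coefficient space. For a fixed signal-to-noise ratio λ and p → ∞, this fraction is equivalent to 3 log log p / (128 λ √(π log p)). The result is a sharp moderate deviation estimate for random polynomials connected with critical multiplicative chaos. It is also shown that the signal-to-noise ratio which makes the filter safe for every stable block grows as (27/16)^p, up to a factor O(p).**

***Index Terms*—Hammerstein system, inverse filtering, multiplicative chaos, reflection coefficients, stability region.**

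## I. Introduction

This paper concerns the pre-filtering step proposed by Mzyk [1] for nonparametric identification [2] of Hammerstein systems. The filter improves the variance bound when a certain inequality between the AR coefficients and the impulse response holds, and it is remarked in [1] that this is often so. The aim here is to find out how often.

The answer is not obvious. For a uniformly chosen stable block of high order, the leading terms of its impulse response and those of its inverse filter have asymptotically the same distribution (Lemma 2). At unit signal-to-noise ratio one could thus expect failure in half of the cases. It is shown instead that, for the exact inverse filter and any fixed ratio λ,

$$P(\text{filtering increases the variance})\sim\frac{3\log\log p}{128\,\lambda\sqrt{\pi\log p}},\qquad p\to\infty .$$

The uniform law on the stability region was described in [3], [4]. It is related to the random matrix models of [5]. In the complex case their connection with Gaussian multiplicative chaos was developed in [6], [7], and the critical mass is studied in [8]. A square-root correction is characteristic of critical chaos [9]–[11], and the tail of the limiting Gaussian chaos is known [12], [13].

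Such limit theorems do not give the probability above. It concerns real polynomials of finite degree, a level that grows with the degree, and a ratio of two dependent quantities. The factor log log p is due to frequencies near 0 and π, and the dependence enters the constant. To the author's knowledge, even the order of this probability was unknown.

The proof borrows the conditioning of a Gaussian limit from [6], [7], and the barrier method from [9], [10]. The use of an independent multiplicative factor to obtain an exact tail is in the spirit of [14].

## II. Statement of the Problem

### A. Hammerstein System

The system with input $u_t$, output $y_t$ and noise $e_t$ is

$$y_t=v_t+e_t,\qquad v_t=\sum_{i=1}^p a_iv_{t-i}+w_t,\qquad w_t=\mu(u_t).\tag{1}$$

Put $A(z)=1-\sum_{i=1}^pa_iz^i$ and $1/A(z)=\sum_{i\ge0}\gamma_iz^i$.

*Assumptions*

**(A1)** The sequences $\{u_t\}$ and $\{e_t\}$ are i.i.d. and independent of each other. The variances $\sigma_w^2$ and $\sigma_e^2$ are positive and finite, and $\lambda=\sigma_w^2/\sigma_e^2$.

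**(A2)** The vector $a$ belongs to the bounded set $S_p\subset\mathbb R^p$ on which $A$ has no zeros in $|z|\le1$. The system is in steady state.

### B. Break-Even Ratio

The filtered output is $y_t^f=y_t-\sum a_iy_{t-i}$. The variance bounds of the kernel and orthogonal series estimates of $\mu$, without and with filtering, are proportional to

$$\operatorname{var}(y_t|u_t)=\sigma_e^2+\sigma_w^2\sum_{i\ge1}\gamma_i^2,\qquad \operatorname{var}(y_t^f|u_t)=\sigma_e^2\Big(1+\sum_{i=1}^pa_i^2\Big).\tag{2}$$

These are (20) and (21) of [1], without the term due to estimation of $a$, which vanishes as the number of data grows. The filter is said to *fail* if the second variance exceeds the first. For $a\neq0$ this means that

$$\rho:=\frac{\sum_{i=1}^pa_i^2}{\sum_{i\ge1}\gamma_i^2}>\lambda .\tag{3}$$

The objective is to find $P(\rho>\lambda)$ when $a$ is uniform on $S_p$.

The signals in (1) are not needed again, and their letters are reused. Throughout, $n=\log p$, $\ell=\log\log p$, and $\|\cdot\|$ is the Euclidean norm of the coefficients of a polynomial. Positive constants $c,C$ may change from line to line and may depend on the fixed parameter $K$ below.

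## III. Random Stable Polynomials

### A. Reflection Coefficients

Starting from $A_0=B_0=1$, let

$$A_j=A_{j-1}-k_jzB_{j-1},\qquad B_j=zB_{j-1}-k_jA_{j-1}.\tag{4}$$

The following facts are classical [15]. The equation $A=A_p$ defines a diffeomorphism between $(-1,1)^p$ and $S_p$. We have $B_j(z)=z^jA_j(1/z)$, and $|B_j|\le|A_j|$ in the unit disc, with equality on the circle. With $\kappa_j=\prod_{i\le j}(1-k_i^2)$,

$$\sum_{i\ge0}\gamma_i^2=\frac1{\kappa_p},\qquad\text{so}\qquad\rho=\frac{\kappa_p\|A_p\|^2-\kappa_p}{1-\kappa_p}.\tag{5}$$

Step $j$ of (4) has Jacobian $\det(I-k_jJ)$, where $J$ reverses the order of $j-1$ coordinates. Hence, for uniform $a$, the $k_j$ are independent, with densities proportional to [3]

$$(1-k)^{\lfloor j/2\rfloor}(1+k)^{\lfloor (j-1)/2\rfloor}.\tag{6}$$

We take an infinite sequence with this law, and write $E_p$ for expectation given $k_1,\dots,k_p$. The substitution $k_j\to(-1)^jk_j$ preserves the law and every $\kappa_j$, and turns $A_j(z)$ into $A_j(-z)$. It will be called the *mirror symmetry*.

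The moments $b_j=Ek_j$ and $s_j=Ek_j^2$ are

$$b_j=0,\quad s_j=\tfrac1{j+2}\quad(j\text{ odd}),\qquad -b_j=s_j=\tfrac1{j+1}\quad(j\text{ even}).$$

For $|z|=r\le1$, let $\alpha_j,\beta_j,\xi_j$ be the expectations of $|A_j|^2$, $|B_j|^2$, $B_j\overline{A_j}$. By (4),

$$\begin{aligned}\alpha_j&=\alpha_{j-1}+s_jr^2\beta_{j-1}-2b_j\operatorname{Re}(z\xi_{j-1}),\\ \beta_j&=r^2\beta_{j-1}+s_j\alpha_{j-1}-2b_j\operatorname{Re}(z\xi_{j-1}),\\ \xi_j&=z\xi_{j-1}+s_j\overline{z\xi_{j-1}}-b_j(\alpha_{j-1}+r^2\beta_{j-1}).\end{aligned}\tag{7}$$

The same equations hold under $E_p$ for $j>p$.

Let $|z|=1$, and let $v_j\in\mathbb C^2$ solve (4) for $j>i\ge1$, with $v_i$ a function of $k_1,\dots,k_i$. One step multiplies $E|v|^2$ by a factor between $1+s_j-2|b_j|$ and $1+s_j+2|b_j|$, and multiplies $E|v|^4$ by at most $1+C/j$. Therefore

$$\frac ij\,E|v_i|^2\le E|v_j|^2\le C\Big(\frac ji\Big)^2E|v_i|^2,\qquad E|v_j|^4\le\Big(\frac ji\Big)^CE|v_i|^4.\tag{8}$$

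### B. Gaussian Limit

*Lemma 1:* The $A_j$ converge to an analytic function $A_\infty$, and $B_j\to0$, in mean square, uniformly on compact subsets of the open disc. If $L\ge2$ and $|z|=r=1-1/(Lp)$, then

$$E_p|A_\infty|^4\le L^C|A_p|^4,\qquad |E_pA_\infty|\ge L^{-C}|A_p|,\tag{9}$$

$$(1-r^2)E_p|A_\infty|^2=\frac{|A_p|^2+|B_p|^2}{p}\Big[1+O\Big(\frac1L+\frac{L^C}{p|1-z^2|}\Big)\Big].\tag{10}$$

*Proof:* Let $M_j=\max_{p\le i\le j}E_p|A_i|^4$. Expanding (4) gives

$$E_p|A_j|^4\le M_{j-1}+\frac CjE_p|A_{j-1}|^3|B_{j-1}|,\qquad E_p|B_j|^4\le r^4E_p|B_{j-1}|^4+\frac CjM_{j-1}.$$

For $j\ge2Lp$, iterate the second inequality from $\lceil j/2\rceil$. This shows that $E_p|B_j|^4\le CM_j\min(1,Lp/j)$ for all $j\ge p$. By Hölder's inequality,

$$M_{j+1}\le M_j\big(1+Cj^{-1}\min(1,Lp/j)^{1/4}\big),$$

so $\sup_jM_j\le L^C|A_p|^4$.

Taking $p=1$, we get $E|B_j|^4=O(1/j)$ for fixed $r$. The increment $-k_jzB_{j-1}$ of $A_j$ is then a martingale difference of variance $O(j^{-3/2})$ plus a term of $L^2$ norm $O(j^{-5/4})$. The convergence and the first part of (9) follow.

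The pair $(E_pA_j,E_pB_j)$ obeys (4) with $b_j$ in place of $k_j$. Thus $w_j=|E_pB_j/E_pA_j|$ satisfies $w_j\le\min(1,rw_{j-1}+|b_j|)$, whence $w_j\le C\min(1,Lp/j)$. The second part of (9) follows from

$$|E_pA_\infty|\ge|A_p|\prod_{j>p}(1-|b_j|w_{j-1}).$$

To prove (10), use (7) under $E_p$. All three sequences are bounded by $M=L^C|A_p|^2$. Put

$$N_j=(1-r^2)\alpha_j+\frac{r^2}{j+2}(\alpha_j+\beta_j).$$

Substitution shows that $N_j$ would be constant if $b_j=0$ and $s_j=1/(j+1)$. With the true moments,

$$N_j-N_{j-1}=2c_j\operatorname{Re}(z\xi_{j-1})+O\Big(\frac M{pj^2}\Big),\qquad c_j=-b_j\Big(1-r^2+\frac{2r^2}{j+2}\Big).$$

The $c_j$ vanish for odd $j$, decrease along even $j$, and are $O(1/(pj))$. Also,

$$(1-z^2)\xi_{j-1}=\xi_{j-1}-\xi_{j+1}+O(M/j).$$

Summation by parts gives $\lim N_j=N_p+O(M/(p^2|1-z^2|))$, which implies (10). ■

*Lemma 2:* $\log A_\infty(z)=\sum_{j\ge1}g_jz^j/\sqrt j$, where the $g_j$ are independent real $N(0,1)$ variables.

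*Proof:* By the interlacing criterion [16], $A_{2q-1}$ is stable if and only if

$$A_{2q-1}+zB_{2q-1}=\prod_{i=1}^q(1-2x_iz+z^2),$$

$$A_{2q-1}-zB_{2q-1}=(1-z^2)\prod_{i=1}^{q-1}(1-2y_iz+z^2),$$

with $-1<x_1<y_1<x_2<\dots<x_q<1$. The coefficients of $\prod(x-x_i)$ and $\prod(x-y_i)$ are related to those of $A_{2q-1}$ by an affine bijection. Hence $(x,y)$ has density proportional to the product $\Delta(x)\Delta(y)$ of Vandermonde determinants. Integrating out $y$ leaves a multiple of $\Delta(x)^2$, the Legendre ensemble (cf. [5]).

For this ensemble and a polynomial $f$, the centred sum $\sum f(x_i)$ converges in law to $N(0,\sum_{j\ge1}j|\hat f_j|^2)$, where $\hat f_j$ are the Fourier coefficients of $f(\cos\theta)$ [17, Th. 2.6]. The $j$th Taylor coefficient of $\log\prod(1-2x_iz+z^2)$ is $-(2/j)\sum_i\cos(j\arccos x_i)$, and it converges in probability by Lemma 1. So, as a formal series,

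$$\log A_\infty=\sum_j(d_j+g_j/\sqrt j)z^j$$

with deterministic $d_j$. Consequently $EA_\infty=(1-z^2)^{-1/2}\exp\sum d_jz^j$.

On the other hand, $E\prod(x-x_i)$ is the monic Legendre polynomial by Heine's formula. Its cosine expansion [18] gives, with $h_j=4^{-j}\binom{2j}j$,

$$E\prod_{i=1}^q(1-2x_iz+z^2)=\sum_{j=0}^q\frac{h_jh_{q-j}}{h_q}z^{2j}\longrightarrow(1-z^2)^{-1/2}.$$

Thus all $d_j$ vanish. ■

### C. Truncated Means

For a random variable $Y\ge0$, put $F_Y(y)=E\min(Y,e^y)$. Then $F_{cY}(y)=cF_Y(y-\log c)$, and $F_Y(y+u)\le e^uF_Y(y)$ for $u\ge0$. The right derivative satisfies

$$F_Y'(y)=e^yP(Y>e^y)\le\min\{F_Y(y),\ 2F_Y(y)-2F_Y(y-1)\}.\tag{11}$$

For any $q$ nonnegative variables, however dependent,

$$\sum_iF_{Y_i}(y-\log q)\le F_{Y_1+\dots+Y_q}(y)\le\sum_iF_{Y_i}(y).\tag{12}$$

If $\bar Y=E[Y|\mathcal G]$, $E[Y^2|\mathcal G]\le H\bar Y^2$ for a constant $H$, and $0<\eta<1$, then

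$$F_Y(y)\le F_{\bar Y}(y)\le(1-\eta)^{-1}F_Y\big(y+\log(H/\eta)\big).\tag{13}$$

The left inequality is Jensen's and needs no second moment. For the right one, take the conditional expectation of $\min(Y,x)\ge\theta Y-\theta^2Y^2/x$ with $\theta=\min(1,e^y/\bar Y)$ and $x=He^y/\eta$.

*Remark 1 (Kahane's inequality [19]):* Let $f\ge0$ be concave, $\sigma$ a finite measure on an interval, and $X$ a centred, piecewise continuous Gaussian process. Then $Ef(\int e^{X-\operatorname{var}X/2}d\sigma)$ does not increase when $X$ is replaced by such a process with pointwise larger covariance.

Below, $G_\nu$ denotes an $N(2\nu,4\nu)$ variable.

*Lemma 3:* Fix $K$. Let $0\le\nu\le K\ell$ and $n/2\le T\le2n$. Let $X$ be a continuous centred Gaussian process on $[0,1]$ with covariance

$$4\nu-2\log(|u-v|+e^{-T})+O(1).$$

Then $W=\sqrt{\pi T}\int_0^1e^{X-\operatorname{var}X/2}du$ satisfies, uniformly for $|y|\le K\ell$,

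$$F_W(y)=E(y-G_\nu)_++O(\log\ell).\tag{14}$$

*Proof:* Consider fields $X_t(u)$ with independent increments in $t$ and covariance $2\int_0^tc_s(u,v)ds$, for two choices of $c_s$.

- In the first, $c_s$ is the indicator that $u,v$ lie in the same dyadic interval of length $2^{-\lceil s/\log2\rceil}$.
- In the second, $c_s=(1-e^s|u-v|)_+$.

At time $T$ the first covariance is at most $-2\log(|u-v|+e^{-T})+C$. The second equals $-2\log(|u-v|+e^{-T})+O(1)$. Let $W_1,W_2$ be the corresponding values of $\sqrt{\pi T}\int e^{X_T-T}du$.

In either model put $S_t=X_t-2t$ and, for $h\ge0$,

$$\chi(u)=e^{X_T(u)-T}\,1\{\max_{t\le T}S_t(u)\le h\},\qquad\widetilde W=\sqrt{\pi T}\int_0^1\chi\,du.$$

Under the density $e^{X_T(u)-T}$, the process $S_t(u)$ is a driftless Brownian motion of variance $2t$. The reflection principle gives $h-Ch^3/T\le E\widetilde W\le h$.

In the first model, the mean-one martingale $\int e^{X_t-t}du$ is at least $\frac12\max_ue^{S_t(u)}$. By Doob's inequality, some $S_t(u)$ exceeds $h$ with probability at most $2e^{-h}$. Taking $h=y_+$, we obtain

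$$F_{W_1}(y)\le y_++2.$$

In the second model, let $h\ge1$ and $s=\min(T,-\log|u-v|)$. After time $s$ the increments at $u$ and $v$ are independent. Thus $E\chi(u)\chi(v)\le E\chi_s(u)^2$, where $\chi_s$ is the conditional expectation of $\chi$ at time $s$. By reflection,

$$\chi_s\le Ce^{S_s+s}\,\frac{1+h-S_s}{\sqrt{1+T-s}}\,1\{\max_{t\le s}S_t\le h\}.$$

Brownian motion killed at $h$ has density at most $Chd\,s^{-3/2}$ at distance $d$ below $h$. The same change of measure therefore gives

$$E\chi_s^2\le\frac{Che^{h+s}}{(1+T-s)(1+s)^{3/2}}.$$

Integration over $u,v$ yields $E\widetilde W^2\le Che^h$. Using $\min(w,x)\ge w-w^2/x$ and $h=y-\log y$, we get

$$F_{W_2}(y)\ge y-\log y-C\qquad(2\le y\le T^{1/3}).$$

Adding an independent $N(0,4\nu)$ variable to a field changes $F(y)$ into $EF(y-G_\nu)$. By Remark 1, for a suitable constant $c$ and all $y$,

$$F_W(y)\ge EF_{W_2}(y-G_{\nu+c}),\qquad EF_W(y-G_c)\le EF_{W_1}(y-G_\nu).$$

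The first inequality gives the lower bound in (14). The second, applied at $y+\log\ell$, gives the upper bound, because $F_W$ is nondecreasing and $P(G_c>\log\ell)\le C/\ell$. ■

### D. Frequency Bands

Parametrize $\omega\in(0,\pi)$ by $\tau=-\log\tan(\omega/2)$, so that $|d\omega|=\sin\omega\,|d\tau|$. The mirror symmetry changes $\tau$ into $-\tau$. For $I\subset\mathbb R$ put

$$Y(I)=\frac{4\sqrt{\pi n}}p\int_{\tau\in I}|A_p(e^{\mathrm i\omega})|^2d\omega,\qquad Y=Y(\mathbb R)=\frac{4\pi\sqrt{\pi n}}p\|A_p\|^2.\tag{15}$$

The intervals $I_\nu=[\nu,\nu+1)$, $\nu\in\mathbb Z$, are called *bands*.

*Lemma 4:* For every fixed $K$, uniformly for $0\le\nu\le K\ell$ and $|y|\le K\ell$,

$$F_{Y(I_\nu)}(y)=E(y-G_\nu)_++O(\log\ell).$$

Moreover, $F_{Y(J)}(y)=O(1)$ for $J=\{|\tau|\ge(K+2)\ell\}$.

*Proof:* Take $L=\ell^2$ and $r=1-1/(Lp)$. Define

$$Z(I)=2\sqrt{\pi n}\,(1-r^2)\int_{\tau\in I}|A_\infty(re^{\mathrm i\omega})|^2d\omega,\qquad\bar Z(I)=E_pZ(I).$$

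By Lemma 2, $X=\log|A_\infty(re^{\mathrm i\omega})|^2$ is a centred Gaussian process with covariance

$$-2\log|1-r^2e^{\mathrm i(\omega-\omega')}|-2\log|1-r^2e^{\mathrm i(\omega+\omega')}|.$$

In particular, $(1-r^2)Ee^X=1/|1-r^2e^{2\mathrm i\omega}|$.

On a band with $0\le\nu=O(\ell)$ we have $\omega\asymp e^{-\nu}$. Lemma 3 applies with $u=\tau-\nu$ and $T=\log(Lp)-\nu$, and $Z(I_\nu)=(1+O(\ell/n))W$. Minkowski's inequality and (9) give $E_pZ(I_\nu)^2\le L^C\bar Z(I_\nu)^2$. By (13) with $\eta=1/\ell$, formula (14) holds also for $\bar Z(I_\nu)$.

Let $Y^r(I)$ be defined as in (15), with $A_p(re^{\mathrm i\omega})$. We have $\|A_p(r\,\cdot)-A_p\|\le\|A_p\|/L$, and likewise for $B_p$. Parseval's identity and (10) give

$$Y^r(I)=Y(I)+O(Y/L),\qquad\bar Z(I_\nu)=Y(I_\nu)+O(Y/L).\tag{16}$$

Next, cover the positive part of $J$ by bands $I_\nu$ with $\nu<\lceil\log(Lp)\rceil$, and by the half-line starting at $\nu=\lceil\log(Lp)\rceil$. On each of these sets the covariance is at least $4\nu-C$, and $EZ\le C\sqrt n$. Comparison with a constant field (Remark 1) gives $E\sqrt Z\le Cn^{1/4}e^{-\nu/2}$.

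By (9) and Jensen's inequality for the $L^2$ norm, $\sqrt{Y^r(J)}\le L^CE_p\sqrt{Z(J)}$. Hence, for $y\le(K+1)\ell$,

$$F_{Y^r(J)}(y)\le e^{y/2}E\sqrt{Y^r(J)}\le L^Cn^{-1/4}=o(1).$$

Summing (16) shows that $Y\le2Y^r(J)+2\sum\bar Z(I_\nu)$ for large $p$, with $O(\ell)$ bands in the sum. So $F_Y((K+1)\ell)\le C\ell^2$, and $F_{CY/L}(K\ell)=O(1)$. Both assertions now follow from (16) and (12). ■

## IV. The Probability of Failure

### A. Limit Properties

*Theorem 1:* Let $a$ be uniform on $S_p$, fix $0<\delta<1/2$, and put $\Lambda=\lambda\sqrt{\log p}$. As $p\to\infty$, uniformly for $(\log p)^\delta\le\Lambda\le(\log p)^{1/\delta}$,

$$P(\rho>\lambda)\sim\frac3{64\sqrt\pi}\,\frac{\log\Lambda}\Lambda,\qquad P\Big(\sum_{i=1}^pa_i^2>\lambda p\Big)\sim\frac1{4\pi^{3/2}}\,\frac{\log\Lambda}\Lambda .\tag{17}$$

In particular, for fixed $\lambda>0$,

$$P(\rho>\lambda)\sim\frac{3\log\log p}{128\,\lambda\sqrt{\pi\log p}}.$$

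*Proof:* Put $U=p\kappa_p$, $x=4\pi^{3/2}\Lambda$ and $y_0=\log x$. By (15), $\kappa_p\|A_p\|^2>\lambda$ is equivalent to $UY>x$. We shall show that

$$xP(UY>x)\sim\frac{3\pi}{16}\,y_0.\tag{18}$$

Fix $K=2/\delta$. Only the bounds $\ell/K\le y_0\le K\ell$ are used, so every estimate remains valid when $x$ is multiplied by a positive constant. Set

$$m_0=2\lceil\ell^5\rceil,\quad m=\lceil e^{\sqrt\ell}\rceil,\quad\nu_0=\lceil\ell^{3/4}\rceil,\quad\nu_1=\lceil(K+5)\ell\rceil,\quad h=\ell^{1/8}.$$

Split $Y=Y^++Y^-+Y^0$, where $Y^+=Y([\nu_0,\nu_1))$ and $Y^-$ is its mirror image. Put $U_0=m_0\kappa_{m_0}$.

By (6), $1-k_j^2$ has the Beta$(\lceil j/2\rceil,1/2)$ law. Hence, for $|\theta|\le j/4$,

$$\log E(1-k_j^2)^\theta=-\theta/j+O\big((|\theta|+\theta^2)/j^2\big).$$

Taking $\theta=2$ and $\theta=\pm\sqrt{m_0}$, we obtain, for fixed $\eta>0$,

$$EU^2\le C,\qquad P(|\log(U/U_0)|>\eta)\le Ce^{-\eta\sqrt{m_0}}=o(1/x).\tag{19}$$

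**Step 1. The part $Y^0$ is negligible.** By Lemma 4 and (12), the truncated mean of $Y([-\nu_0,\nu_0))$ differs from a $2\nu_0$-Lipschitz function by $O(\nu_0\log\ell)$. The rest of $Y^0$ has bounded truncated mean. So (11) gives

$$x'P(Y^0>x')\le C\nu_0\log\ell\qquad(0<x'\le x).\tag{20}$$

The same bound holds with $A_{p+4}$ in place of $A_p$.

We need (20) also under the weight $U^2/EU^2$. By (6), this weight gives $(k_1,\dots,k_p)$ the original law of $(k_5,\dots,k_{p+4})$. It thus suffices to show that (20) survives deletion of the first two coefficients, done twice.

Write $A_{p+4}=\psi_1A_2+\psi_2B_2$, where $\psi_1,\psi_2$ depend only on $k_3,\dots,k_{p+4}$. The polynomial after deletion is $\psi_1+\psi_2$. Let primes denote replacement of $k_1,k_2$ by independent copies. Since $B_2-A_2=(1+k_2)(z^2-1)$,

$$(1+k_2')A_{p+4}-(1+k_2)A'_{p+4}=\big[(1+k_2')A_2-(1+k_2)A_2'\big](\psi_1+\psi_2).$$

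At $(k_1,k_2,k_1',k_2')=(\frac12,0,-\frac12,0)$ the bracket equals $-z$. So there is an event of fixed positive probability, independent of $\psi_1,\psi_2$, on which

$$|\psi_1+\psi_2|\le C(|A_{p+4}|+|A'_{p+4}|)$$

on the whole circle. This transfers (20) to $\psi_1+\psi_2$. The same argument then deletes $k_3,k_4$. Consequently,

$$P(UY^0>x)\le P(Y^0>x)+\sum_{s\ge0}4^{-s}E[U^2;Y^0>2^{-s-1}x]=o(\ell/x).\tag{21}$$

**Step 2. Factorization near zero frequency.** Let $\hat A$ be $A_m(1)$ times the polynomial generated by (4) from $k_{m+1},\dots,k_p$. Define $\hat Y^+$ as $Y^+$ with $\hat A$ in place of $A_p$. Define $D_\nu$ as $Y(I_\nu)$ with $A_p-\hat A$ in place of $A_p$, and put $D=\sum_{\nu_0\le\nu<\nu_1}D_\nu$. We claim that

$$F_D((K+2)\ell)\le e^{-\nu_0/2}.\tag{22}$$

Fix one of these bands and a point $z=e^{\mathrm i\omega}$ in it, so that $ce^{-\nu}\le\omega\le2e^{-\nu}$. Let $j=\lceil Me^\nu\rceil$, where $M$ is a large constant. Then $m<j<p/2$ for large $p$.

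There is a row vector $\psi$, measurable with respect to $\mathcal G=\sigma(k_i:i>2j)$, such that

$$A_p=\psi\,(A_{2j},B_{2j})^T,\qquad A_p-\hat A=\psi\,v_{2j}.$$

Here $v$ solves (4) from $v_m=(A_m(z)-A_m(1),\,B_m(z)-B_m(1))^T$, because $B_m(1)=A_m(1)$. Since $|v_m|\le Cm^{3/2}\omega\|A_m\|$, (8) gives $E|v_{2j}|^2\le Cm^3$. Thus

$$E\big[|A_p-\hat A|^2\,\big|\,\mathcal G\big]\le Cm^3|\psi|^2,\qquad E\big[|A_p|^2\,\big|\,\mathcal G\big]\ge(\alpha_{2j}-|\xi_{2j}|)\,|\psi|^2.\tag{23}$$

To bound $\alpha_{2j}-|\xi_{2j}|$, put $\zeta_q=z^{-q}\xi_q$. By (7),

$$\alpha_q-\alpha_{q-1}=s_q\alpha_{q-1}-2b_q\operatorname{Re}(z^q\zeta_{q-1}),$$

$$\zeta_q-\zeta_{q-1}=s_qz^{-2q}\bar\zeta_{q-1}-2b_qz^{-q}\alpha_{q-1}.$$

For $j<q\le2j$ both increments are $O(\alpha_j/j)$. Recall that $b_q$ is supported on even $q$, and $s_q=1/q+O(q^{-2})$. Summation by parts bounds all partial sums of the three oscillating terms by $C\alpha_j/(j|1-z^2|)\le C\alpha_j/M$, with $C$ independent of $M$. Hence

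$$|\xi_{2j}|\le(1+C/M)\alpha_j,\qquad\alpha_{2j}\ge(1+\log2-C/M)\alpha_j.$$

For $M$ large, $\alpha_{2j}-|\xi_{2j}|\ge\alpha_j/2$.

Now take $q=\lfloor e^\nu/2\rfloor$. The polynomial $EA_q$ has nonnegative coefficients, since all $b_i\le0$. As $q\omega\le1$,

$$|EA_q(z)|\ge\cos(1)\,EA_q(1)=\cos(1)\prod_{i\le q}(1-b_i)\ge c\sqrt q.$$

By (8), $\alpha_j\ge ce^\nu$.

Put $\bar Y_\nu=E[Y(I_\nu)|\mathcal G]$. Then (23) gives $E[D_\nu|\mathcal G]\le Cm^3e^{-\nu}\bar Y_\nu$. Minkowski's inequality, (8) and (23) give $E[Y(I_\nu)^2|\mathcal G]\le n^C\bar Y_\nu^2$. By (13) and Lemma 4 (with a larger $K$),

$$F_{D_\nu}((K+2)\ell)\le Cm^3e^{-\nu}F_{Y(I_\nu)}(C\ell)\le Cm^3e^{-\nu}\ell .$$

Summation over $\nu\ge\nu_0$ proves (22).

For $0<\eta<1$,

$$Y^+\le(1+\eta)\hat Y^++2D/\eta,\qquad\hat Y^+\le(1+\eta)Y^++2D/\eta.\tag{24}$$

Take $\eta=\ell^{-2}$ and use (12), (22) and Lemma 4. For $0\le y\le(K+2)\ell$,

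$$F_{\hat Y^+}(y)=\sum_{\nu_0\le\nu<\nu_1}E(y-G_\nu)_++O(\ell\log\ell).\tag{25}$$

The derivative of the sum is $\sum P(G_\nu<y)$. By Chebyshev's inequality it equals $y_0/2+o(\ell)$ on $[y_0,y_0+h]$. Therefore

$$F_{\hat Y^+}(y_0+h)-F_{\hat Y^+}(y_0)\sim hy_0/2.\tag{26}$$

**Step 3. From the averaged tail to the tail.** Since $A_m(1)=\prod_{j\le m}(1-k_j)$, we can write $\hat Y^+=HVR$ with independent factors. Here $H$ and $V$ are the products of $(1-k_j)^2/E(1-k_j)^2$ over $j\le m_0$ and over $m_0<j\le m$, respectively. The factor $R$ depends only on the later coefficients.

By (8), $EH^2\le\ell^C$ and $E(HV)^2\le m^C$. So (13) and (25) give $F_R((K+1)\ell)\le C\ell^2$. The function $T(y)=e^yP(VR>e^y)$ therefore satisfies, for all real $u$,

$$T(y_0+u)\le F_R(y_0+u)\le C\ell^2(1+e^u/n).\tag{27}$$

We show that $T$ is almost constant near $y_0$. Let $E^*$ be expectation under the weight $V$, and $S=\log V$. Then

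$$T(y)=E[R\,g(y-\log R)],\qquad g(v)=e^vP(V>e^v)=E^*[e^{v-S};S>v].$$

Under this weight, the variables $(1-k_j)/2$ are independent Beta variables with both parameters $j/2+O(1)$. Their logarithms have variance $1/j+O(j^{-2})$ and third absolute central moment $O(j^{-3/2})$. So $S$ has variance $\sigma^2\sim4\sqrt\ell$. Let $\phi$ be the normal density with the mean and variance of $S$, and $\varepsilon=m_0^{-1/2}$. The Berry–Esseen theorem gives, uniformly in $v$,

$$g(v)=\int_0^\infty e^{-s}\phi(v+s)\,ds+O(\varepsilon).$$

Let $|u|\le2h$. If $v$ is within $\sigma\log\ell$ of the mean, then $\phi(v+u)/\phi(v)=1+o(1)$, because $h\log\ell=o(\sigma)$. Otherwise both values are below $\varepsilon$. Since also $g(v)\le e^v$,

$$|g(v+u)-g(v)|\le o(1)\,g(v)+\min(C\varepsilon,e^{v+2h}).$$

The last term contributes to $T$ at most $C\varepsilon F_R(y_0+\ell)\le C\varepsilon\ell^2=o(1)$. Thus, uniformly for $|u|\le2h$,

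$$T(y_0+u)=(1+o(1))\,T(y_0)+o(1).\tag{28}$$

Let $Q$ be $H$ or $U_0H$. We have $EH=1$. With $m_0=2q$, the Beta integrals for (6), taken in consecutive pairs, give

$$E[U_0H]=2q\prod_{l=1}^q\frac{l^2(l+3)}{(l+1)(l+\frac32)^2}\longrightarrow\frac{\Gamma(5/2)^2}3=\frac{3\pi}{16}.$$

In both cases $EQ^2\le\ell^C$, so $E[Q;|\log Q|>h]\le\ell^Ce^{-h}$. Use (28) on the event $|\log Q|\le h$, and (27) outside it. Uniformly for $y\in[y_0,y_0+h]$,

$$e^yP(QVR>e^y)=E[Q\,T(y-\log Q)]=(EQ+o(1))\,T(y_0)+o(1).$$

For $Q=H$ the left side is $F'_{\hat Y^+}(y)$, so (26) forces $T(y_0)\sim y_0/2$. For $Q=U_0H$ we then obtain

$$xP(U_0\hat Y^+>x)\sim\frac{3\pi}{32}\,y_0.\tag{29}$$

**Step 4. The two ends of the spectrum.** Let $\hat Y^-,R^-,D^-$ be the mirror images of $\hat Y^+,R,D$. Then

$$\min(\hat Y^+,\hat Y^-)\le\Pi\,(R+R^-),\qquad\Pi=\frac{A_m(1)A_m(-1)}{EA_m(1)^2}.$$

The variable $\Pi$ is independent of $(R,R^-)$, and

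$$E\Pi=\prod_{j\le m,\ j\text{ odd}}\frac{1-s_j}{1+s_j}\le\frac2m.$$

Since $U_0\le m_0$, Jensen's inequality, (11) and (27) give

$$xP\big(U_0\min(\hat Y^+,\hat Y^-)>x\big)\le\frac{4m_0}mF_R(y_0+\log m)=o(1).\tag{30}$$

Fix a small $\eta>0$. By (19), (21), (22) and (30), the following hold outside an event of probability $o(\ell/x)$:

$$|\log(U/U_0)|\le\eta,\qquad UY^0\le\eta x,$$

$$U_0(D+D^-)\le\eta^2x,\qquad U_0\min(\hat Y^+,\hat Y^-)\le\eta x.$$

Together with (24), they imply

$$UY=(1+O(\eta))\,U_0\max(\hat Y^+,\hat Y^-)+O(\eta x).$$

Apply (29) and (30) at the levels $(1\pm C\eta)x$, and let $\eta\to0$. This proves (18).

By (19), $P(\kappa_p>p^{-1/2})\le C/p$. So (5) turns (18) into the first formula in (17). The same argument with $U=U_0=1$ gives $xP(Y>x)\sim y_0$, and hence the second formula. ■

*Remark 2:* Step 1 also locates the cause of failure. Conditionally on $\rho>\lambda$, the share of the noise gain $\|A\|^2$ due to frequencies farther than $2\exp(-\ell^{3/4})$ from both $0$ and $\pi$ tends to zero in probability.

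### B. Properties for $p<\infty$

The filter is safe for all stable blocks of order $p$ exactly when $\lambda\ge\rho_p^*:=\sup_{a\in S_p\setminus\{0\}}\rho$.

*Proposition 1:* For every $p\ge1$, with an absolute constant $C$,

$$\frac{(27/16)^p}{p+1}-1\le\rho_p^*\le C\,(27/16)^p.\tag{31}$$

*Proof:* On the circle, (4) gives $|A_p-1|\le\prod(1+|k_j|)-1$. The maximum of $(1-k^2)(1+|k|)^2$ is $27/16$, attained at $|k|=1/2$. So if $\kappa_p\le1/2$, then (5) gives $\rho\le2(27/16)^p$.

If $\kappa_p>1/2$, put $s^2=\sum k_j^2$, so that $s^2\le1/\kappa_p-1<1$. Then $\|A_p-1\|\le e^{s\sqrt p}-1\le se^{\sqrt p}$, and $\rho\le e^{2\sqrt p}$.

For the lower bound take all $k_j=-1/2$, and use $\|A_p\|^2\ge A_p(1)^2/(p+1)$ in (5). ■

## V. Example

For $p=1$ we have $\rho=1-a_1^2$. The failure probability is $\sqrt{1-\lambda}$ for $\lambda\le1$, and zero for $\lambda\ge1$.

Already for $p=2$ the filter can fail at $\lambda=1$. The stable polynomial $A(z)=1+\frac34z+\frac12z^2$ has $\sum a_i^2=13/16$ and $\sum_{i\ge1}\gamma_i^2=7/9$, so $\rho=117/112$.

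The ratio $\lambda=100$, used for illustration in [1], is not safe at $p=15$, where (31) gives $\rho_{15}^*>150$.

## VI. Conclusions

When stable AR blocks are counted by volume, exact inverse pre-filtering reduces the disturbance variance for all but a vanishing fraction of them as the order grows. This holds even if the signal-to-noise ratio decreases as $(\log p)^{-1/2+\delta}$. The exceptional fraction is given by (17), and it contains blocks that require an exponentially large ratio.

Formula (17) involves iterated logarithms, and no numerical accuracy at practical orders is claimed. Other distributions on the stability region, and the estimation error of the filter when $p$ grows with the number of data, are not covered.
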